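\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\act}{\mathsf{A}}
\newcommand{\traf}{\mathsf{F}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Forgetting:\\ A Tight Energy Law for Black-Box Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does a computer pay to be rid of a value? It can erase the value,
for a fixed \emph{toll}. Or it can keep the value until it can be
uncomputed, paying \emph{rent} on storage and \emph{fare} between
storage levels. We find the cheapest mixture, up to constant factors,
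for computations whose steps are random oracles. Our machines are
classical, arbitrarily parallel, free to encode what they store, and
subexponential in the word length. The storage levels may have any
prices; the upper bounds assume that no level runs out of room. For
every dependency graph of bounded indegree, the least energy is a
combinatorial quantity that charges each use of a value twice, for
arriving and for leaving. For a chain of steps, one recurrence gives
this quantity on every substrate. Suppose that an operation costs no
more than one step of rent, that an erasure costs $R$ such steps, and
that the chain has length at least $R$. On one storage level, a step of
the chain then costs $\Theta(\sqrt{\log R}\;2^{\sqrt{2\log R}})$ steps of
rent, and no graph pays a larger factor over its cumulative pebbling
cost. If lower rent must be bought with polynomially higher fare, the
best hierarchy with a fixed number $L$ of further levels pays
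$2^{\Theta((\log R)^{1/(L+2)})}$ per step, and the best hierarchy of any
depth pays a power of $\log R$ that we determine.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An SRAM bit leaks about $10^{-18}$ joules per nanosecond, and writing it
takes $10^5$ to $10^6$ times that much~\cite{Bergach26}. Reversible logic
aims to avoid the second cost by never overwriting anything. In doing so
it raises the first, because a value that is not overwritten has to be
kept.

Bergach~\cite{Bergach26} bills a computation for its operations, for
\emph{rent} on live storage, and for \emph{fare} on traffic between
levels. Landauer's \emph{toll} on erasure~\cite{Landauer61} is left
inside the operations. That paper names reversible logic and fast
nonvolatile memory as technologies that would reshape its law, and notes
that rent would survive the first. It also asks for a tight notion of
residency on general graphs, and for a theorem showing that a hierarchy
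saves energy. Behind all of these is one question. When operations, rent,
fare and erasure each have a price, what is the least that a computation
can cost?

Think of a climber who must clear her gear from a wall. She can give up
an anchor for lost, or leave it in place and come back for it. Coming
back needs the anchors below it, so those must stay too, or be placed
again and cleared again. Each anchor she saves creates more work of the
same kind, and the best policy is recursive. We determine its cost, and
show that no black-box machine improves on it by more than a constant
factor.

\subsection{Results}
Logarithms are binary. All results are in the model of
Section~\ref{sec:law}. There $f(g)$ is the cheapest way to keep a word for
$g$ steps, $\eps$ is the cost of one operation plus one step of rent, and
$\theta$ is the toll on a word.
\begin{itemize}
\item \textbf{The bridge (Section~\ref{sec:bridge}).} For every graph of
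  bounded indegree and every substrate, the least energy is within a
  constant factor of the graph's \emph{residency}
  (Theorem~\ref{thm:serve}). The lower bound makes no assumption about how
  values are represented.
\item \textbf{The chain bound (Section~\ref{sec:chain}).} Without erasure,
  $N$ dependent steps cost $\Theta(\Phi(N))$, where
  \begin{equation}\label{eq:phi}
    \Phi(1)=\eps,\qquad
    \Phi(n)=\min_{1\le m<n}\big\{\,2\Phi(m)+\Phi(n-m)+f(n-m)\,\big\}.
  \end{equation}
  With erasure they cost $\Theta(P(N))$, where
  \begin{equation}\label{eq:P}
    P(N)=\min_{k\ge1,\ n_1+\dots+n_k=N}\Big\{\sum_{i}\Phi(n_i)+(k-1)\theta\Big\}.
  \end{equation}
  The constants are absolute, so they do not depend on the prices or on the
  number of levels (Theorem~\ref{thm:chain}). The matching machine has its
  answer after $N+O(1)$ rounds.
\item \textbf{The exchange rate (Section~\ref{sec:rate}).} Take one level
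  with rent $p$, operations costing at most $p$, and toll $Rp$. For
  $N\ge R\ge2$, a step of the chain costs
  $\Theta(p\sqrt{\log R}\;2^{\sqrt{2\log R}})$ (Theorem~\ref{thm:rate}). This
  factor suffices for every graph of bounded indegree
  (Corollary~\ref{cor:all}). We also obtain the cumulative cost of parallel
  reversible pebbling on a line,
  $\Theta(N\sqrt{\log N}\;2^{\sqrt{2\log N}})$. Earlier bounds left the
  coefficient of $\sqrt{\log N}$ in the exponent between $\sqrt2$ and
  $2$~\cite{BHL22,BHL25}.
\item \textbf{Structure (Section~\ref{sec:structure}).} An erasure-free
  machine can run arbitrarily long chains at bounded energy per step if and
  only if some level is nonvolatile (Corollary~\ref{cor:volatile}). With
  cheap operations and a polynomial trade between rent and fare, every added
  level lowers the optimum asymptotically (Theorem~\ref{thm:levels}). When
  halving the rent doubles the fare, the optimum over all hierarchies is
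  $\Theta(\log R)$ per step.
\end{itemize}

\subsection{What kind of result this is}
The lower bounds treat each step as a random oracle. They therefore bind
general-purpose compilers and architectures, and say nothing about a
particular function whose structure can be exploited. They hold for
classical machines of size at most $2^{w/30}$, where $w$ is the word length,
whatever the capacities of the levels. The upper bounds work for all step
functions but assume enough capacity. We have not optimized constants and
we report no measurements.

\emph{What is borrowed, and what is new.} Reading a schedule off the
oracle queries of a run is the method of~\cite{DNW05,AS15}, extended to
traffic in~\cite{BRZ18}. Replaying a reversible run in both directions is
due to Frank and Ammer~\cite{FA17}. Our chain schedule is Bennett's
recursion~\cite{Bennett89}, with cleanup overlapping progress as
in~\cite{BHL22}. The new parts are an accounting that is tight in all four
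currencies at once, the lower bound of Lemma~\ref{lem:descent} for every
concave price of time, and the rates that follow from the two.

\section{The Law, with Erasure Priced}
\label{sec:law}

\noindent\textbf{The model in plain words.} Storage comes in levels, and
operations run at level $0$. A machine may rearrange or encode the contents
of a level for free, provided it loses no information. Information leaves
a level only by moving to a neighboring level or by being erased, and both
are billed. The machine must hand its storage back empty.

\begin{definition}[Substrate]\label{def:substrate}
A substrate has levels $0,\dots,L$ that store words of $w$ bits. Time
passes in \emph{holds} of unit length. A word on level $\ell$ pays rent
$p_\ell\ge0$ per hold, with $p_0>0$. A word crossing boundary $\ell$,
between levels $\ell$ and $\ell+1$, pays fare $c_\ell>0$. An erased word
pays the toll $\theta\in[0,\infty]$, and an operation pays $e\ge0$. Put
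\[
  C_\ell=c_0+\dots+c_{\ell-1},\qquad \eps=e+p_0,\qquad
  f(g)=\min_{\ell}\,(C_\ell+p_\ell\,g).
\]
\end{definition}

The function $f$ is concave and nondecreasing, with $f(0)=0$ and
$f(1)\le\eps$. In particular it is subadditive. The case $\theta=\infty$
forbids erasure, and we read $0\cdot\infty$ as $0$.

\begin{definition}[Machine]\label{def:machine}
\textbf{Problem.} Let $G$ be a directed acyclic graph with a designated
sink $z$. Each node $v$ has a function $H_v$ taking one word per parent to
one word. Its \emph{label} is $x_v=H_v(x_{\pa(v)})$, where $\pa(v)$ lists
its parents; for a source, $H_v$ is a constant. The task is to output $x_z$.
In lower bounds the $H_v$ are independent and uniformly random.

\par\textbf{Stages.} Each level holds a finite list of words. A run
consists of rounds $1,\dots,T$, and round $t$ is followed by hold $t$. A
round is a sequence of \emph{stages}, fixed by the machine and by $t$. The
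first is the \emph{oracle stage}. The first word on level $0$ gives a number
of registers $(v,a,y)$, which follow it in a fixed format, and in each of
them $y$ becomes $y\oplus H_v(a)$. Each such update is one operation. Every
other stage is one of the following, where the maps are arbitrary partial
injections that do not depend on $H$.
\begin{itemize}
\item A \emph{rewrite} maps the list $\sigma$ on one level to a new list.
\item A \emph{transfer} maps $\sigma\mapsto(\sigma',\mu)$ on one level and
  then $(\tau,\mu)\mapsto\tau'$ on an adjacent level. The possibly empty list
  $\mu$ crosses the boundary.
\item An \emph{erasure} maps $\sigma\mapsto(\sigma',\mu)$ on one level and
  discards $\mu$.
\end{itemize}
All levels are empty at the start (hold $0$) and at the end. The output is a
word copied from level $0$. Its position, its time, and $T$ may depend on
the contents of the levels. The machine has \emph{size} $\Lambda\ge2$ if the
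numbers of nodes, levels, stages and operations are all at most $\Lambda$.

\par\textbf{Bill.} Let $Q$ count the operations, $\act_\ell$ the words on
level $\ell$ summed over holds, $\traf_\ell$ the words crossing boundary
$\ell$, and $X$ the erased words. Set $\traf_L=0$. The energy of the run is
\begin{equation}\label{eq:bill}
  E=eQ+\sum_{\ell\le L}p_\ell\act_\ell+\sum_{\ell<L}c_\ell\traf_\ell+\theta X .
\end{equation}
\end{definition}

\begin{remark}
This is a synchronous form of the model of~\cite{Bergach26}, with whole-word
moves and two substantive changes. Operations are reversible, so the toll is
not counted twice. And a level acts only on what it holds or receives, since
a control that could see slow storage would read it without paying fare. A
machine with a free random tape is a mixture of deterministic ones, so our
lower bounds cover it.
\end{remark}

\begin{definition}[Histories and residency]\label{def:res}
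A \emph{history} is a sequence $h_1,\dots,h_T$ of sets of nodes. Node $v$ is
\emph{evaluated} in round $t$ if $v\in h_t$, and its parents are then
\emph{used} in round $t$. An \emph{event} of a node is a round in which it is
evaluated or used. The history is \emph{valid} if $z$ is evaluated and every
use of a node comes strictly after some evaluation of it.

For a use of $u$ in round $t$, the \emph{gaps} $g^-$ and $g^+$ are the
distances to the previous and the next event of $u$, with $g^+=\infty$ if
there is no next one. Let $\hat f(g)=\min(f(g),\theta)$ and
$\hat f(\infty)=\theta$. Define
\[
  \Res(h)=\eps\sum_t|h_t|+\sum_{\text{uses }(u,t)}\big(f(g^-)+\hat f(g^+)\big).
\]
The \emph{residency} $\Res(G)$ is the minimum over valid histories.
\end{definition}

\begin{example}[Two ways along a chain]
Let $G$ be the path $1\to2\to\dots\to N$. If node $v$ is evaluated in round
$v$ only, every use has $g^+=\infty$, and the cost is about
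$N(\eps+\theta)$. This is the ordinary irreversible machine. If $v$ is
evaluated again in round $2N-v$, no toll is due, and the cost is of order
$N\eps+\sum_{j<N}f(j)$. This is Bennett's first
simulation~\cite{Bennett73}. On one level it is quadratic in $N$.
\end{example}

\section{The Bridge: Every Use Is Paid for Twice}
\label{sec:bridge}

Any procedure that queries $H$ in rounds has a history: put $v$ in $h_t$ when
round $t$ queries $H_v$ at the true argument $x_{\pa(v)}$. We show that the
energy of a run covers the residency of its history. Say that a procedure
\emph{guesses} $u$ if it uses $u$ in some round and has evaluated $u$ in no
earlier round.

\begin{lemma}[Guessing]\label{lem:guess}
Let $G$ have at most $\Lambda$ nodes. A fixed procedure with at most
$\Lambda$ rounds and $\Lambda$ queries guesses $r$ or more nodes with
probability at most $(\Lambda^3 2^{-w})^r$. It outputs $x_z$ without
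evaluating $z$ with probability at most $2^{-w}$.
\end{lemma}

\begin{proof}
Draw uniform functions $B_v$ and independent uniform words $x_v$. Obtain
$H_v$ from $B_v$ by \emph{planting} the value $x_v$ at the argument
$x_{\pa(v)}$. Then $H$ is uniform and its labels are the $x_v$.

Fix a set $J$ of $r$ nodes. For each $u\in J$, fix the round $t_u$ of its
first use and a query of that round that uses it. There are at most
$\Lambda^{3r}$ such choices. Consider a modified run in which round $t$ is
answered without planting any $v$ such that $v$ or a parent of $v$ lies in
$\{u\in J:t_u>t\}$. If the true run guesses $J$ as specified, it never
queries an omitted entry, and the two runs agree.

In the modified run, the queries of round $t$ are determined by $B$ and the
labels outside $\{u\in J:t_u\ge t\}$. So is the success of all earlier
guesses. Given these data, the labels with $t_u=t$ are uniform and
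independent, and each must equal a determined word. Hence all $r$ guesses
succeed with probability at most $2^{-wr}$.

A run that does not evaluate $z$ agrees with the run in which $z$ is not
planted. That run is independent of $x_z$, because $z$ has no children.
\end{proof}

Let $I=(a,b]$ be a window of rounds. A node is an \emph{import} of $I$ if it
is used in some round of $I$ and evaluated in no earlier round of $I$. It is
an \emph{export} if it is used in some round of $I$ and evaluated in no later
round of $I$. For a level $\ell$, define
\begin{align*}
 k^-&=\text{words on levels $0,\dots,\ell$ in hold $a$}
      \;+\;\text{words crossing boundary $\ell$ in $I$},\\
 k^+&=\text{words on levels $0,\dots,\ell$ in hold $b$}
      \;+\;\text{words crossing boundary $\ell$ or erased in $I$}.
\end{align*}

\begin{lemma}[Windows]\label{lem:window}
Let a machine have size $\Lambda$, with $w\ge30\log\Lambda$. Except with
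probability $2^{-w/2}$, the following hold. For every $I$ and $\ell$, the
window $I$ has at most $3k^-$ imports and at most $3k^+$ exports. And if the
output is $x_z$, then $z$ is evaluated.
\end{lemma}

\begin{proof}
The \emph{forward record} lists the contents of levels $0,\dots,\ell$ in hold
$a$ and the words that enter level $\ell$ from level $\ell+1$ during $I$. Each
word is tagged with its level or its stage. From this record and the oracle
we can replay levels $0,\dots,\ell$ through $I$, dropping whatever leaves
them. The replay makes the machine's queries, so it guesses every import.

The \emph{backward record} lists the contents of those levels in hold $b$ and
the words that leave them during $I$, by transfer or erasure. Every map is
injective and the oracle stage is its own inverse, so this record lets us
replay the same levels backward. The replay makes the same queries with the
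rounds reversed, so it guesses every export.

Fix $I$, $\ell$ and a direction. Every candidate record defines a procedure,
which we stop if a map is undefined or if it would exceed $\Lambda$ queries.
There are at most $(2\Lambda2^w)^k\le2^{2wk}$ records of $k$ words, and
$\Lambda^3\le2^{0.1w}$. By Lemma~\ref{lem:guess}, the probability that for
some $k$ some record of $k$ words guesses more than $3k$ nodes is at most
\[
  \sum_{k\ge0}2^{2wk}\,2^{-0.9w(3k+1)}\le2\cdot2^{-0.9w}.
\]
There are at most $2\Lambda^3$ choices of $I$, $\ell$ and direction. With the
second part of Lemma~\ref{lem:guess}, the total is at most
$4\cdot2^{-0.8w}+2^{-w}\le2^{-w/2}$.
\end{proof}

\begin{theorem}[Two-sided serving]\label{thm:serve}
Fix a graph $G$ and a substrate.
\begin{enumerate}
\item[(a)] For every machine of size $\Lambda$ with $w\ge30\log\Lambda$, the
  probability that it outputs $x_z$ with $E<\Res(G)/10$ is at most $2^{-w/2}$.
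\item[(b)] If $G$ has bounded indegree, some machine of size polynomial in
  $|G|$ and $L$ outputs $x_z$ for every $H$, with $E=O(\Res(G))$. The constant
  depends only on the indegree.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a correct run of finite energy for which the conclusions of
Lemma~\ref{lem:window} hold, and let $h$ be its history. The window $(0,T]$
with $\ell=L$ has $k^-=0$ and $k^+=X$. It has no imports, so $h$ is valid. We
bound four parts of $\Res(h)$.

\emph{1. Evaluations.} Each register is on level $0$ in the hold before its
operation, so $Q\le\act_0$. Hence $\eps\sum_t|h_t|\le eQ+p_0\act_0\le E$.

\emph{2. Infinite gaps.} Each use with $g^+=\infty$ gives a different export
of $(0,T]$. These uses cost at most $3\theta X\le3E$.

\emph{3. Gaps before a use.} Write $\act_{\le\ell}=\act_0+\dots+\act_\ell$ and
fix an integer $\gamma\ge0$. A use of $u$ is the first event of $u$ in the
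window $(a,a+\gamma]$ for $\min(g^-,\gamma)$ values of $a$, and $u$ is an
import of each such window. Sum Lemma~\ref{lem:window} over $a$, clipping the
windows to the run. Each crossing is counted at most $\gamma$ times, so
\begin{equation}\label{eq:fwd}
  \sum_{\text{uses}}\min(g^-,\gamma)\le3\,(\act_{\le\ell}+\gamma\traf_\ell).
\end{equation}
Both sides are linear between consecutive integers, so this holds for all
real $\gamma\ge0$, and in the limit for $\gamma=\infty$.

Now split $f$ by boundaries. Let $\bar p$ be the largest convex nonincreasing
function on $[0,C_L]$ with $\bar p(C_\ell)\le p_\ell$ for all $\ell$, and put
$\bar p_\ell=\bar p(C_\ell)\ge0$. Replacing $p_\ell$ by $\bar p_\ell$ leaves $f$
unchanged, because $C\mapsto(f(g)-C)/g$ is one of the competing functions for
each $g>0$. Put $\delta_\ell=\bar p_\ell-\bar p_{\ell+1}$ and
$\gamma_\ell=c_\ell/\delta_\ell$ for $\ell<L$, and $\delta_L=\bar p_L$,
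$\gamma_L=\infty$. By convexity the $\gamma_\ell$ are nondecreasing. Since
$C_j+\bar p_jg=\sum_{\ell<j}c_\ell+\sum_{\ell\ge j}\delta_\ell g$, we get
\[
  f(g)=\sum_\ell\delta_\ell\min(g,\gamma_\ell),\qquad\text{while}\qquad
  \sum_\ell\delta_\ell\act_{\le\ell}\le\sum_\ell p_\ell\act_\ell .
\]
Multiply \eqref{eq:fwd} at $\gamma=\gamma_\ell$ by $\delta_\ell$ and sum over
$\ell$. This gives $\sum f(g^-)\le3E$.

\emph{4. Finite gaps after a use.} The same count with exports gives
\[
  \sum_{\text{uses},\ g^+<\infty}\min(g^+,\gamma)
  \le3\,\big(\act_{\le\ell}+\gamma(\traf_\ell+X)\big).
\]
Let $g_\theta=\sup\{g:f(g)\le\theta\}$, so that
$\hat f(g)=f(\min(g,g_\theta))$ for finite $g$. Take
$\gamma=\min(\gamma_\ell,g_\theta)$, multiply by $\delta_\ell$ and sum. The
coefficient of $X$ is $3\sum_\ell\delta_\ell\min(\gamma_\ell,g_\theta)\le3\theta$,
so these gaps cost at most $3E$. The four parts give $\Res(h)\le10E$.

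(b) Take an optimal history with no empty round. Evaluating the nodes in
topological order and then in reverse costs $O(\eps|G|^2)$, so the optimal
history has $O(|G|^2)$ evaluations. After the first evaluation of $z$, insert a
round that evaluates $z$ again. This raises the residency by at most a
constant factor.

Between consecutive events of $u$ at distance $g$, \emph{keep} $x_u$ if the
later event is a use, or if the earlier one is a use and $f(g)\le\theta$. Also
keep $x_z$ between its first two evaluations, and copy it to the output. A
kept word waits on the level that attains $f(g)$ and returns to level $0$ for
the last hold, at cost at most $2f(g)+p_0$.

If $x_u$ is not kept after a use, erase it; the cost is $\theta=\hat f(g^+)$.
In a round where $u$ is evaluated and not used, perform the operation exactly
when $x_u$ is kept on one side of the round and not on the other. It then
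turns a zero word into $x_u$, or $x_u$ into a zero word. The parents' labels are
present, because the parents are used in that round. Creating and releasing
zero words, and making and cancelling copies of arguments, are injective.
Each evaluation needs $O(1)$ words on level $0$ for one hold. So the total is
$O(\Res(G))$, and all levels end empty.
\end{proof}

\noindent\textbf{In words.} A value must get from its previous appearance to
each use. That is the serving lemma of~\cite{Bergach26}, here with no
hypothesis that values occupy disjoint bits. A machine that does not erase can
also be run backward, and then the same argument applies to the time
\emph{after} the use. The value must be kept until it next appears, unless
the toll is paid. The machine of part (b) follows a fixed schedule, so denying
it a free clock adds only one counter word on level $0$.

\section{The Chain Bound: One Recurrence Prices Iteration}
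\label{sec:chain}

The chain $1\to\dots\to N$ is the generic computation: a state of $w$ bits is
updated $N$ times by maps about which nothing is known. We now find its
residency. The difficulty is that a history need not be recursive. It may run
many partial recomputations at once and let them share work.

Fix a valid history of the chain. Call a node \emph{marked} if one of its uses
has $\hat f(g^+)=\theta$. A \emph{point} is a pair $(u,t)$ with $u\in h_t$. If
$u-1$ is an unmarked node, the \emph{life} of this point is the time interval
from the last evaluation of $u-1$ before $t$ to its first evaluation after $t$.
The former exists by validity. The latter exists because otherwise the last use
of $u-1$ would have $g^+=\infty$. The two ends of the life, as points of node
$u-1$, are the \emph{children} of $(u,t)$.

Start from a point $x=(u,t)$, which forms generation $0$. The lives of the
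points of generation $j-1$, and the ends of those lives, form generation $j$.
They belong to node $u-j$, and each is counted once however often it is
reached. Let $D_j(x)$ be the distance between the earliest and the latest point
of generation $j$.

Both ends of a life are nondecreasing functions of $t$, and they lie strictly on
either side of $t$. So the earliest point of a generation is a child of the
earliest point of the one before, and likewise for the latest. Hence
$D_j\ge2j$, and the interval spanned by a generation contains all earlier
generations.

The \emph{price} of a life is $f$ of its length. Let $W_n(x)$ be $\eps$ times
the number of points in generations $0,\dots,n-1$, plus the prices of the lives
in generations $1,\dots,n-1$.

\begin{lemma}[Descent]\label{lem:descent}
If $x=(u,t)$ is a point, $n\le u$, and nodes $u-n+1,\dots,u-1$ are unmarked,
then
\[
  W_n(x)\ge\tfrac13\big(\Phi(n)+f(n)\big)+f\big(D_{n-1}(x)\big).
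\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the claim is $\eps\ge(\eps+f(1))/3$, which
holds. Let $n\ge2$, write $D_j=D_j(x)$, and let $\lambda_j$ be the total price of
the lives of generation $j$. Thus $\lambda_1=f(D_1)$.

\emph{1. Blocks.} Put $s_1=1$. Given $s_i$, let $l_i$ and $r_i$ be the earliest
and latest points of generation $s_i$; they are distinct. Let $s_{i+1}$ be the
first generation in which $l_i$ and $r_i$ have a common descendant point. If
there is none up to generation $n-1$, set $k=i$ and $s_{k+1}=n$, and stop. Put
$m_i=s_{i+1}-s_i<n$.

In generations $s_i,\dots,s_{i+1}-1$ the descendants of $l_i$ and of $r_i$ share
no point. They share no life either, since they would then share its ends.
Therefore
\[
  W_n(x)\ge\eps+\sum_{i=1}^k\big(\lambda_{s_i}+W_{m_i}(l_i)+W_{m_i}(r_i)\big).
\]
Let $J_i$ and $J_i'$ be the intervals spanned by the descendants of $l_i$ and of
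$r_i$ in generation $s_{i+1}-1$. By induction,
\[
  W_{m_i}(l_i)+W_{m_i}(r_i)\ge\tfrac23\big(\Phi(m_i)+f(m_i)\big)+f(|J_i|)+f(|J_i'|).
\]

\emph{2. Meeting is paid for.} Let $i<k$. Take $J_i$, $J_i'$ and the lives of
generation $s_{i+1}$ that descend from $l_i$ or $r_i$. Each life descending
from $l_i$ meets $J_i$, each life descending from $r_i$ meets $J_i'$, and a life
of the first kind has an end in common with one of the second. So the union is
connected. It contains the earliest and latest points of generation $s_{i+1}$.
As $f$ is nondecreasing and subadditive,
\[
  f(|J_i|)+f(|J_i'|)+\lambda_{s_{i+1}}\ge f(D_{s_{i+1}}).
\]
For the last block, $J_k$, $J_k'$ and the interval from $l_k$ to $r_k$ have a
connected union that contains generation $n-1$. So
\[
  f(|J_k|)+f(|J_k'|)+f(D_{s_k})\ge f(D_{n-1}).
\]
Combining these inequalities and using $D_s\ge s$,
\[
  W_n(x)-f(D_{n-1})\ge\eps+\sum_{i<k}f(s_i)+\tfrac23\sum_{i\le k}\big(\Phi(m_i)+f(m_i)\big).
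\]

\emph{3. The recurrence.} By \eqref{eq:phi},
$\Phi(s_{i+1})\le\Phi(s_i)+2\Phi(m_i)+f(s_i)$. Summing over $i$,
\begin{equation}\label{eq:unroll}
  \Phi(n)\le\eps+\sum_{i\le k}\big(2\Phi(m_i)+f(s_i)\big).
\end{equation}
Also $\eps+\sum_if(m_i)\ge f(n)$, because $n=1+\sum_im_i$ and $f(1)\le\eps$. Hence
\[
  3\big(W_n(x)-f(D_{n-1})\big)\ge\big(\Phi(n)-f(s_k)\big)+2f(n)\ge\Phi(n)+f(n).\qedhere
\]
\end{proof}

\noindent\textbf{In words.} The state $s$ steps back must be evaluated once to
make it and once to unmake it, at least $2s$ rounds apart. While these two
evaluations are served separately, everything beneath them is paid for twice.
They can share work only if storage spans the time between them, and that
costs $f(s)$. The term $f(D_{n-1})$ in the lemma is what lets the two costs be
added, with no constant lost at each depth of the recursion.

\begin{theorem}[Chain bound]\label{thm:chain}
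On every substrate, the chain of $N$ nodes has residency between $P(N)/9$ and
$7P(N)$. Hence a machine of size at most $2^{w/30}$ outputs $x_N$ with
$E<P(N)/90$ with probability at most $2^{-w/2}$. Some machine outputs $x_N$ for
every $H$, by round $N+O(1)$, with $E=O(P(N))$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix a valid history and cut the chain after each marked
node. This gives segments of lengths $n_1,\dots,n_k$, and the gaps of the marked
nodes cost at least $(k-1)\theta$. Every node is evaluated. Apply
Lemma~\ref{lem:descent} to one point of the last node of each segment. The
resulting weights total at least $\sum_i\Phi(n_i)/3$.

Each point is charged $\eps$ in $\Res(h)$. A life has at least one event of its
node in its interior, and all such events are uses. So it is a union of gaps,
each charged at least its price under $f$, because the node is unmarked. A life
contains at most one evaluation in its interior, so a gap lies in at most three
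lives. By subadditivity, the weights total at most three times the part of
$\Res(h)$ that excludes the gaps of marked nodes. Thus
$\Res(h)\ge\sum_i\Phi(n_i)/9+(k-1)\theta$.

\emph{Upper bound.} We define a schedule $S(n,t)$ on $n$ consecutive nodes.
$S(1,t)$ evaluates its node in round $t$. For $n>1$, let $m$ attain the minimum
in \eqref{eq:phi} and put $s=n-m$. Then $S(n,t)$ is the union of $S(s,t)$ on the
last $s$ nodes with $S(m,t-s)$ and $S(m,t+s)$ on the first $m$ nodes. By
induction, the last node is evaluated in round $t$, and the earliest and latest
evaluations of the first node are in rounds $t-(n-1)$ and $t+(n-1)$.

Call the node just before these $n$ nodes the \emph{base}. Let $V(n)$ be the
charge for the evaluations of $S(n,t)$ and the uses they make, with every gap
priced by $f$. We omit two gaps from $V(n)$: the one before the first use of the
base and the one after its last use. Adding events only shortens gaps, so in the
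union we need only price the gaps that the three parts omit.

The base of $S(s,t)$ is evaluated in rounds $t\pm s$, one round before its first
use and one round after its last. This costs $2f(1)$. The two copies of
$S(m,\cdot)$ are translates by $2s$. So the first use of their base in the later
copy has an earlier use within $2s$ rounds, and the last use in the earlier copy
has a later one within $2s$ rounds. Thus
\[
  V(n)\le V(s)+2V(m)+2f(1)+2f(2s)\le V(s)+2V(m)+6f(s),
\]
and $V(n)\le6\Phi(n)$.

Take the segments that attain \eqref{eq:P}. On the segment of length $n_i$ ending
at node $b$, use $S(n_i,b)$. Node $v$ is first evaluated in round $v$, so the
history is valid. Each of the $k-1$ junctions adds $f(1)+\theta$, and the total is
at most $7P(N)$. Theorem~\ref{thm:serve}(a), and the construction of part (b)
applied to this history, give the statements about machines.
\end{proof}

The following estimate supplies all our explicit upper bounds.

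\begin{lemma}[Staging]\label{lem:stage}
Let $n_0\le n_1\le\cdots$ be positive integers, and suppose $\Phi(n)\le u_0n$ for
$n\le n_0$. Put $u_i=2u_{i-1}+f(n_i)/n_{i-1}$. Then $\Phi(n)\le u_in$ for $n\le n_i$.
\end{lemma}

\begin{proof}
Use induction on $i$ and then on $n$. If $n_{i-1}<n\le n_i$, take $m=n_{i-1}$ in
\eqref{eq:phi}. This gives $\Phi(n)\le2u_{i-1}m+u_i(n-m)+f(n_i)=u_in$.
\end{proof}

\section{The Exchange Rate: Forgetting on One Level}
\label{sec:rate}

For real $n\ge1$, write $y(n)=\sqrt{2\log n}$ and $U(n)=(1+y(n))\,2^{y(n)}$.

\begin{theorem}[Exchange rate]\label{thm:rate}
Take one level with rent $p$, operation energy $e\le p$, and toll $\theta=Rp$,
where $2\le R\le\infty$. For $N\ge2$ and $\rho=\min(N,R)$,
\[
  P(N)=\Theta\big(pN\sqrt{\log\rho}\;2^{\sqrt{2\log\rho}}\big).
\]
\end{theorem}

\begin{proof}
Since $p\le\eps\le2p$, we may take $\eps=p=1$ at the cost of a constant factor.
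Then $f(g)=g$. We first show that $\Phi(n)=\Theta(nU(n))$.

\emph{1. Upper bound on $\Phi$.} Apply Lemma~\ref{lem:stage} with
$n_i=2^{i(i+1)/2}$ and $u_0=1$. Then $u_i=2u_{i-1}+2^i=(i+1)2^i$, and
$i=\lceil y(n)\rceil$ gives $n_i\ge n$.

\emph{2. Lower bound on $\Phi$.} Unfold the optimal choices
$\Phi(n)=2\Phi(m)+\Phi(s)+s$ into a binary tree with $n$ leaves. Call the edge to
$m$ \emph{doubled} and the edge to $s$ \emph{plain}. Share each term $s$ equally
among the $s$ leaves under its plain edge. Suppose the path to a leaf has $h-1$
doubled edges, and has $a_i$ plain edges after exactly $i$ doubled ones. The
leaf's share of $\Phi(n)$ is
\[
  2^{h-1}+\sum_{i<h}a_i2^i ,
\]
and the vector $(a_0,\dots,a_{h-1})$ determines the leaf.

If the share is at most $\lambda$, the cube $a+[0,1)^h$ lies in the simplex
$\{\xi\ge0:\sum_i\xi_i2^i\le2\lambda\}$. So the number of such leaves with a given
$h$ is at most the volume $(2\lambda)^h/(h!\,2^{h(h-1)/2})$. Put $y=y(n)$ and
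$\lambda=y2^y/120$. Using $y^h/h!\le4^y$ and $2^{y^2/2}=n$, the volume is at most
\[
  \Big(\frac{2\sqrt2}{120}\Big)^h4^y\,2^{yh-h^2/2}
  =n\Big(\frac{8\sqrt2}{120}\Big)^h2^{\,2(y-h)-(y-h)^2/2}\le4n\,9^{-h}.
\]
The sum over $h\ge1$ is $n/2$. At least half the leaves therefore have share above
$\lambda$, and $\Phi(n)\ge n\,y2^y/240$. Also $\Phi(n)\ge n$.

\emph{3. Erasure.} For the upper bound, use one segment if $N\le R$. Otherwise use
segments of length $\lfloor R\rfloor$ and a remainder; their tolls total at most
$2N$.

For the lower bound, reduce the toll to $\rho$, which cannot raise $P(N)$. As
$\rho\le N\le P(N)$, the optimal segments satisfy
$2P(N)\ge\sum_i(\Phi(n_i)+\rho)$. A segment of length $n\le\rho/U(\rho)$ contributes
at least $\rho\ge nU(\rho)$. For a longer one,
\[
  y(n)^2\ge y(\rho)^2-2\log U(\rho)\ge y(\rho)^2-4y(\rho).
\]
So $y(n)\ge y(\rho)-4$, and $\Phi(n)=\Omega(nU(\rho))$.
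\end{proof}

\begin{remark}[Reversible pebbling]
In the parallel reversible pebble game~\cite{BHL22}, a pebble may be placed or
removed only if the parents of its node are pebbled before and after the round.
A play on the line followed by its reversal is an erasure-free machine.
Conversely, when $\theta=\infty$ the words kept in Theorem~\ref{thm:serve}(b) form a
legal play, and leaving the sink pebbled in the schedule $S(N,N)$ adds $O(N)$. So
the least cumulative number of pebbles on the line is
$\Theta(N\sqrt{\log N}\;2^{\sqrt{2\log N}})$.
\end{remark}

The chain is the worst case. An ordinary \emph{parallel pebbling} of $G$ is a
sequence of nonempty node sets $Z_1,\dots,Z_T$, one of which contains $z$, such
that the parents of $Z_t\setminus Z_{t-1}$ lie in $Z_{t-1}$, where $Z_0=\emptyset$.
Its \emph{cumulative cost} is $K=\sum_t|Z_t|$. The least such cost governs the rent
on one level when erasure is free~\cite{AS15}.

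\begin{corollary}[Every graph]\label{cor:all}
Let $G$ have bounded indegree and a parallel pebbling with $T$ rounds and
cumulative cost $K$. On every substrate, some machine outputs $x_z$ with
$E=O(K\,P(2T)/T)$. On the substrate of Theorem~\ref{thm:rate} this is
$O\big(pK\,U(\min(2T,R))\big)$.
\end{corollary}

\begin{proof}
Take the history of Theorem~\ref{thm:chain} for a chain of $2T$ nodes. Choose $o$
uniformly from $\{0,\dots,T-1\}$. Let chain node $o+t$ stand for the tuple of labels
of $Z_t$, and let every other chain node stand for the empty tuple. Given one
tuple, the next can be created or cancelled by one oracle stage and copying. So
the construction of Theorem~\ref{thm:serve}(b) runs with tuples in place of words.

Let $r_i$ be the charge for the gaps of chain node $i$, plus $\eps$ for each
evaluation of $i$ or $i+1$. Then $\sum_ir_i\le14P(2T)$, and the energy is
$O(\sum_t|Z_t|\,r_{o+t})$. Each $r_{o+t}$ has mean at most $14P(2T)/T$, so some offset
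$o$ meets the bound.
\end{proof}

\noindent\textbf{In words.} Raising the toll to $R$ steps of rent need not raise the
bill $R$-fold. The factor grows more slowly than every power of $R$, for every
graph. On the chain it grows faster than every power of $\log R$, however much
parallel hardware is available.

\section{Structure: Why Every Level Counts}
\label{sec:structure}

The schedule of Section~\ref{sec:chain} keeps words for times of very different
lengths, and each length has its own best level. To see what the levels are worth,
we need a lower bound on $\Phi$ for general $f$.

\begin{lemma}[Doubling]\label{lem:double}
Let $f$ be unbounded. Put $M_0=1$. For $j\ge1$, let $\sigma_j$ be the least integer
with $f(\sigma_j)\ge2^j\eps M_{j-1}$, and put $M_j=2^j(\sigma_j+M_{j-1})$. Then
$\Phi(n)\ge2^j\eps n/4$ for all $n\ge M_j$.
\end{lemma}

\begin{proof}
Let $a_j=\prod_{i=1}^j(1-2^{-i})>1/4$. We show by induction on $j$ that
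$\Phi(n)\ge a_j2^j\eps n$ for $n\ge M_j$. The case $j=0$ is immediate from
\eqref{eq:phi}.

For $j\ge1$, the optimal choices in \eqref{eq:phi} give
$1=s_1<\dots<s_{k+1}=n$ with equality in \eqref{eq:unroll}. The $i$-th term there is
at least $a_{j-1}2^j\eps m_i$ in two cases. If $m_i\ge M_{j-1}$, this follows by
induction. If $m_i<M_{j-1}$ and $s_i\ge\sigma_j$, it follows from
$f(s_i)\ge2^j\eps M_{j-1}$. Every other block has $s_{i+1}<\sigma_j+M_{j-1}$. So the
blocks of the first two kinds have total length at least
$n-(\sigma_j+M_{j-1})\ge(1-2^{-j})n$.
\end{proof}

\begin{corollary}[Volatility forces forgetting]\label{cor:volatile}
On a fixed substrate with $\theta=\infty$, the cost per step $P(N)/N$ stays bounded
if some $p_\ell=0$, and tends to infinity otherwise.
\end{corollary}

\begin{proof}
If $p_\ell=0$ then $f\le C_\ell$, and taking $m=1$ in \eqref{eq:phi} gives
$\Phi(N)\le N(2\eps+C_\ell)$. Otherwise $f$ is unbounded, and Lemma~\ref{lem:double}
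applies.
\end{proof}

Now let a designer choose the levels. Normalize $p_0=1$, and fix $e\le1$ and
$\beta>0$. The \emph{device curve} is the requirement that
$C_\ell\,p_\ell^{\,\beta}\ge1$ for every $\ell\ge1$. It says that lower rent must be
bought with polynomially higher fare.

\begin{theorem}[Level separation]\label{thm:levels}
Let $\theta=R$ and $N\ge R$. Minimize $P(N)/N$ over substrates that obey the device
curve. As $R\to\infty$:
\begin{enumerate}
\item[(a)] With a fixed number $L$ of levels besides level $0$, the minimum is
  $2^{\Theta((\log R)^{1/(L+2)})}$.
\item[(b)] With any number of levels, the minimum is $\Theta((\log R)^\kappa)$, where
  $\kappa=1/\log(1+1/\beta)$. This order is reached with $O(\log\log R)$ levels.
\end{enumerate}
The constants depend on $\beta$, and in (a) on $L$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} The device curve makes every $p_\ell$ positive, so
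Lemma~\ref{lem:double} applies. Put $z_j=\log M_j$ and $Y_j=2^j\eps M_{j-1}$. Let
$b_j\ge0$ be the largest value of $\log(1/p_\ell)$ among the levels with
$C_\ell<Y_j$. Every $g\ge Y_j2^{b_j}$ has $f(g)\ge Y_j$, so
$\sigma_j\le2Y_j2^{b_j}$. With $1\le\eps\le2$ and the device curve, this gives
\[
  z_j\le z_{j-1}+b_j+2j+3,\qquad b_j\le(z_{j-1}+j+1)/\beta .
\]
Thus $z_j\le(1+1/\beta)z_{j-1}+O(j)$, and for any number of levels
\begin{equation}\label{eq:any}
  z_J=O\big((1+1/\beta)^J\big).
\end{equation}

With $L$ further levels, the sequence $b_j$ is nondecreasing and takes at most $L$
nonzero values. Divide $1,\dots,J$ into phases on which it is constant. While
$b_j=0$ we have $z_j=O(J^2)$. A later phase that starts with $z\le Z$, where
$Z\ge J^2$, has $b_j=O(Z)$ throughout, and so ends with $z=O(JZ)$. Hence
\begin{equation}\label{eq:fixed}
  z_J=O(J^{L+2}).
\end{equation}

Take the largest $J$ for which the relevant bound, \eqref{eq:any} or
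\eqref{eq:fixed}, guarantees $M_J\le\sqrt R$. Since $R\le N\le P(N)$, the optimal
segments satisfy $2P(N)\ge\sum_i(\Phi(n_i)+R)$. A segment of length at least $M_J$
contributes at least $2^J/4$ per node, by Lemma~\ref{lem:double}. A shorter one
contributes at least $R/M_J\ge M_J\ge2^J$ per node. So $P(N)/N\ge2^J/8$, which gives
both lower bounds.

\emph{Upper bounds.} It is enough to reach $n_i\ge R$ in Lemma~\ref{lem:stage},
because segments of length $\lfloor R\rfloor$ then give $P(N)/N\le u_i+2$. Say a level
is \emph{tuned to $n$} if $C_\ell=n$ and $p_\ell=n^{-1/\beta}$. Such a level lies on the
device curve. If it is present and $n_{i-1}\ge n$, then the choice
$n_i=\lceil n^{1/\beta}\rceil n_{i-1}$ has $f(n_i)/n_{i-1}\le3$.

For (b), start from $n_0=2$ and tune a new level to each $n_{i-1}$ in turn. Then
$\log n_i\ge(1+1/\beta)^i$ and $u_i=O(2^i)$. Stop at
$i=\lceil\kappa\log\log R\rceil$.

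For (a), start from $n_0=1$ and take $J$ steps of ratio $2^J$. Level $0$ gives
$f(n_i)/n_{i-1}\le2^J$ for these steps, and they reach $\log n_J=J^2$. Then, $L$ times
over, tune a new level to the current length and take $J$ steps with it. Each such
phase multiplies $\log n_i$ by at least $1+J/\beta$. After $(L+1)J$ steps,
$\log n_i\ge J^{L+2}/\beta^L$ and $u_i=2^{O(J)}$. Choose
$J=\lceil(\beta^L\log R)^{1/(L+2)}\rceil$.
\end{proof}

\noindent\textbf{In words.} With one level, the logarithm of the cost per step is of
order $(\log R)^{1/2}$. A second level makes it a cube root, and a third a fourth
root. Each comparison is between a machine on the deeper hierarchy and a floor for
all machines on all shallower ones. For this workload the levels need not be spaced
geometrically: in the construction for (b), their fares grow doubly exponentially.

\section{Related Work}
\label{sec:related}

\emph{Erasure.} Bennett showed how to avoid Landauer's
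toll~\cite{Landauer61,Bennett73}, and then how to do so in little
space~\cite{Bennett89}. Knill~\cite{Knill95} gave a recurrence for the fastest
sequential play under a bound on pebbles, the closest relative of \eqref{eq:phi}.
Li, Tromp and Vit\'anyi~\cite{LTV98} traded pebbles against erasures. Their strategy,
which erases one checkpoint per segment, has the shape of \eqref{eq:P}. Thumann and
Soloveichik~\cite{TS26} balance reversible moves against erasures under a memory
bound. Frank and Ammer~\cite{FA17} proved space lower bounds for all reversible
machines relative to an oracle. These works limit peak space, whereas we charge for
the time each word is held and for the level that holds it.

\emph{Residency.} Cumulative memory and its reduction to pebbling are due to Alwen
and Serbinenko~\cite{AS15}. Blocki, Holman and Lee defined the parallel reversible
game and pebbled the line at cost $O(N2^{2\sqrt{\log N}})$~\cite{BHL22}. They later
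proved a lower bound of $N2^{(\sqrt2-o(1))\sqrt{\log N}}$ on its cumulative cost, and
made general pebblings reversible with subpolynomial loss~\cite{BHL25}. The constant
$\sqrt2$ in the pebbling lower bound is therefore theirs. Theorem~\ref{thm:rate}
shows that it is attained, determines the remaining factor, and covers erasure and
machines that do not pebble. The count in its proof is a form of Mahler's binary
partition problem~\cite{Mahler40}.

\emph{Movement.} Lower bounds on traffic begin with Hong and Kung~\cite{HK81}. Dwork,
Naor and Wee~\cite{DNW05} and Blocki, Ren and Zhou~\cite{BRZ18} proved such bounds for
all algorithms with a random oracle and a bounded cache. Splitting a many-level price
into two-level prices is a device from multislope ski rental~\cite{LPR12}. The
combined bill, its vocabulary and the one-sided serving lemma come from
Bergach~\cite{Bergach26}. Theorem~\ref{thm:serve} answers the black-box, uncapacitated
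form of that paper's first open problem. Its hierarchy theorem concerns rotating
storage, a different model from that of Theorem~\ref{thm:levels}.

\section{Open Problems}
\label{sec:open}

(1) \textbf{Capacity.} Our lower bounds survive limits on capacity but need not stay
tight. What replaces $f$ when levels fill up? (2) \textbf{Few stations.} The optimal
schedule overlaps many recomputations. What is the exchange rate with $q$ operations
per round? (3) \textbf{Speed.} An adiabatic operation gets cheaper as it slows, while
its operands pay more rent. What is the optimum when each operation chooses its own
duration? (4) \textbf{Data-dependent graphs.} Is there a two-sided serving theorem
when the labels choose the edges?

\section{Conclusion}
\label{sec:conclusion}

A machine that declines to erase pays for each value after its use as well as
before. For black-box computation those two charges, with the operations, make up
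the whole bill to within a constant, and on a chain one recurrence computes it.
Reversible logic can make an expensive toll much cheaper to live with. On volatile
storage it cannot make the toll irrelevant, and how close it comes depends on the
depth of the memory hierarchy.

\end{document}
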